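# A Short Proof of the Square-Root Bound for Setpair Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear programming relaxation of the problem of covering setpairs by the edges of a digraph $G=(V,E)$, where the requirement function is nonnegative, integer-valued and crossing bisupermodular. Cheriyan and Vempala proved that every nonzero extreme point has an entry of value at least $1/(4\sqrt{|E|})$, and that this order of magnitude cannot be improved. We give simpler, self-contained proofs of both facts, with better constants. (1) Every nonzero extreme point $\boldsymbol{x}$ satisfies $(\max_e x_e)(\sum_e x_e)\ge 1$, and hence $\max_e x_e\ge 1/\sqrt{|E|}$. (2) For every $m\ge 2$, some instance with $m$ edges has a nonzero extreme point whose entries are all below $2/(\sqrt m-1)$. After the usual uncrossing step, the proof of (1) assigns each edge to the least setpair that it covers and applies the pigeonhole principle.

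*Mathematics Subject Classification:* Primary: 68W25, 90C35. Secondary: 05C40, 90C27.

*Key words and phrases:* network design, setpairs, extreme points, uncrossing, iterative rounding.

## 1. Introduction

A typical network design problem asks for a cheapest set of edges that puts a prescribed number of edges in each cut. Jain's iterative rounding method [9] solves the linear programming relaxation, buys an edge of largest value, and repeats. Its guarantee therefore depends on how small the largest entry of a nonzero extreme point can be. Jain proved a lower bound of $\frac12$ for undirected graphs with weakly supermodular requirements. His counting argument was later simplified by Nagarajan, Ravi and Singh [11], and by Chekuri and Rukkanchanunt [3]. For digraphs with crossing supermodular requirements, Melkonian and Tardos [10] proved a bound of $\frac14$, and Gabow [8] improved it to the tight value $\frac13$.

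To handle vertex connectivity, Frank and Jordán [7] placed the requirements on pairs of sets. Let $G=(V,E)$ be a digraph with edge costs $c_e\ge0$. A *setpair* $W=(W_t,W_h)$ consists of a *tail* $W_t\subseteq V$ and a *head* $W_h\subseteq V$. An edge $uv$ *covers* $W$ if $u\in W_t$ and $v\in W_h$, and $\delta(W)$ is the set of all such edges. Each setpair has a nonnegative integer requirement $f(W)$. Writing $x(D)=\sum_{e\in D}x_e$ for $D\subseteq E$, the relaxation is

$$
\begin{aligned}
(LP)\qquad \text{minimize}\quad & \sum_{e} c_ex_e\\
\text{subject to}\quad & x(\delta(W))\ \ge\ f(W) && \text{for every setpair } W,\\
& 0\ \le\ x_e\ \le\ 1 && \text{for every } e\in E.
\end{aligned}
$$

Cheriyan and Vempala [4, Theorem 1.1] studied (LP) for *crossing bisupermodular* $f$ (see Section 2 for the definition). They proved that every nonzero extreme point has an entry of value at least $1/(4\sqrt{|E|})$, and deduced that iterative rounding has a guarantee of $O(\sqrt{|E|})$. Cheriyan, Vempala and Vetta [5] applied the setpair framework to vertex and element connectivity. Aazami, Cheriyan and Laekhanukit [1] showed that extreme points with only small entries occur even for the minimum-cost $k$-connected spanning subgraph problem. Belgi and Nutov [2] recently obtained constant approximation guarantees for that problem by a different rounding method.

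In Sections 2 and 3 we prove the theorem of Cheriyan and Vempala in the following stronger form.

**Theorem 1.1.** *Let $G=(V,E)$ be a digraph, and let $f$ be nonnegative, integer-valued and crossing bisupermodular. Every nonzero extreme point $\boldsymbol{x}$ of (LP) satisfies*

$$\max_{e\in E}x_e\ \ge\ \frac1{x(E)},\qquad\text{and hence}\qquad \max_{e\in E}x_e\ \ge\ \frac1{\sqrt{|E|}}.$$

Section 4 gives a simpler proof of their matching upper bound [4, Theorem 1.2]. It shows that the second inequality above is within a factor $2+o(1)$ of the truth.

**Theorem 1.2.** *For every integer $m\ge2$, there are a digraph with $m$ edges and a $\{0,1\}$-valued crossing bisupermodular function $f$ such that (LP) has a nonzero extreme point $\boldsymbol{x}$ with*

$$\max_{e\in E}x_e\ <\ \frac{2}{\sqrt m-1}.$$

We now compare our proof of Theorem 1.1 with the one in [4]. Both begin with a noncrossing family of $|E|$ tight setpairs that determines $\boldsymbol{x}$. The proof in [4] shows that this family is a diamond-free poset, contracts its chains of unary nodes, and finds a large antichain using Dilworth's theorem. It then sorts the unary nodes into four classes and combines three ways of assigning edges to nodes.

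We need none of these steps. We assign each edge to the least setpair that it covers. The minimal setpairs receive many edges each, so many other setpairs receive none. By the pigeonhole principle, many of the latter lie below a single maximal setpair. There they yield disjoint sets of edges, each of total value at least one.

Several ingredients come from earlier work.

- The noncrossing family is that of [4, Theorem 2.1]. We construct it by uncrossing a nonnegative combination of tight constraints, a technique used by Edmonds and Giles [6] and by Frank and Jordán [7]. Belgi and Nutov [2, Section 5] likewise use a strictly concave potential to obtain a basis of tight constraints. We claim no novelty for Section 2.
- Comparing a set with its children, by means of integrality and linear independence, is due to Jain [9]. Our count below one maximal setpair is close in spirit to the count for laminar families in [3].
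- The fact that incomparable setpairs are covered by large disjoint sets of edges is used in [4]. Our example also borrows their layout of lower and upper chains joined by single edges.

What is new is the counting argument of Section 3, the bound $1/x(E)$ that it gives, and the explicit system of Section 4.

## 2. A Noncrossing Basis of Tight Setpairs

Write $W\preceq Y$ if $W_t\supseteq Y_t$ and $W_h\subseteq Y_h$. This is a partial order on setpairs, and words such as *least*, *maximal* and *chain* refer to it. Two setpairs *cross* if they are incomparable, their tails intersect, and their heads intersect. A family is *noncrossing* if no two of its members cross. Put

$$W\otimes Y=(W_t\cup Y_t,\ W_h\cap Y_h),\qquad W\oplus Y=(W_t\cap Y_t,\ W_h\cup Y_h).$$

A nonnegative integer-valued function $f$ on setpairs is *crossing bisupermodular* if

$$f(W)+f(Y)\ \le\ f(W\otimes Y)+f(W\oplus Y)$$

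whenever $W$ and $Y$ cross and $f(W),f(Y)>0$. We assume this of $f$ in Sections 2 and 3. Let $\chi_W\in\mathbb{R}^E$ be the incidence vector of $\delta(W)$. For a feasible solution $\boldsymbol{x}$, call $W$ *tight* if $x(\delta(W))=f(W)$.

**Theorem 2.1** ([4]). *Let $\boldsymbol{x}$ be an extreme point of (LP) with $0<x_e<1$ for all $e\in E$. Then there is a noncrossing family $\mathcal L$ of tight setpairs whose vectors $\chi_W$ form a basis of $\mathbb{R}^E$.*

The proof uses the standard uncrossing identity.

**Lemma 2.2.** *Let $\boldsymbol{x}$ be feasible with $x_e>0$ for all $e\in E$, and let $W,Y$ be crossing tight setpairs with $\chi_W,\chi_Y\ne0$. Then $W\otimes Y$ and $W\oplus Y$ are tight, and $\chi_{W\otimes Y}+\chi_{W\oplus Y}=\chi_W+\chi_Y$.*

*Proof.* An edge covering one of $W\otimes Y$, $W\oplus Y$ covers one of $W,Y$, and an edge covering both covers both. Thus $\chi_{W\otimes Y}+\chi_{W\oplus Y}\le\chi_W+\chi_Y$. The hypotheses give $f(W),f(Y)>0$, so

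$$
\begin{aligned}
f(W)+f(Y)\ &\le\ f(W\otimes Y)+f(W\oplus Y)\ \le\ \boldsymbol{x}\cdot(\chi_{W\otimes Y}+\chi_{W\oplus Y})\\
&\le\ \boldsymbol{x}\cdot(\chi_W+\chi_Y)\ =\ f(W)+f(Y).
\end{aligned}
$$

Equality holds throughout. Equality in the second step gives tightness. Equality in the third gives the identity, because $\boldsymbol{x}$ is positive. □

*Proof (of Theorem 2.1).* Let $\mathcal T$ be the family of tight setpairs. Since $\boldsymbol{x}$ is extreme and no bound on a variable is tight, the vectors $\chi_W$, $W\in\mathcal T$, span $\mathbb{R}^E$. The cone that they generate has nonempty interior. So it contains a vector $b$ that lies in none of the finitely many proper subspaces spanned by subsets of these vectors.

Put $p(W)=|V\setminus W_t|+|W_h|$, and consider the linear program

$$\text{minimize}\ \sum_{W\in\mathcal T}y_W\sqrt{p(W)}\qquad\text{subject to}\qquad\sum_{W\in\mathcal T}y_W\chi_W=b,\quad \boldsymbol{y}\ge0.$$

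It is feasible and bounded below, so it has a basic optimal solution $\boldsymbol{y}$. Let $\mathcal L$ be the support of $\boldsymbol{y}$. The vectors $\chi_W$, $W\in\mathcal L$, are linearly independent because $\boldsymbol{y}$ is basic. They span $\mathbb{R}^E$ by the choice of $b$.

Suppose that $W,Y\in\mathcal L$ cross. By Lemma 2.2, we obtain another feasible solution by subtracting $\min\{y_W,y_Y\}$ from $y_W$ and $y_Y$ and adding it to $y_{W\otimes Y}$ and $y_{W\oplus Y}$. We have $p(W\otimes Y)+p(W\oplus Y)=p(W)+p(Y)$. Since $W,Y$ are incomparable, both $p(W)$ and $p(Y)$ lie strictly between $p(W\otimes Y)$ and $p(W\oplus Y)$. The square root is strictly concave, so the objective value decreases, a contradiction. □

## 3. Finding an Edge of High Value

This section proves Theorem 1.1. The second inequality of the theorem follows from the first, since $x(E)\le|E|\max_e x_e$. So we must show that $x(E)\ge1/\max_e x_e$.

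This is clear if some $x_e$ equals $1$. Deleting the edges of value $0$ leaves an extreme point for the smaller digraph, with the same sum and the same maximum. Hence we may assume that $0<x_e<1$ for all $e$. Put

$$k=\left\lceil \frac1{\max_e x_e}\right\rceil .$$

Call a set $D\subseteq E$ *whole* if $x(D)$ is a positive integer. A whole set has at least $k$ edges. It suffices to find $k$ pairwise disjoint whole sets, for then $x(E)\ge k$.

Let $\mathcal L$ be the family given by Theorem 2.1. We use only the following properties.

- (a) The vectors $\chi_W$, $W\in\mathcal L$, form a basis of $\mathbb{R}^E$. In particular, $|\mathcal L|=|E|$.
- (b) The set $\delta(W)$ is whole for each $W\in\mathcal L$. In particular, $W_t\neq\emptyset$.
- (c) Two members of $\mathcal L$ are comparable if their tails intersect and their heads intersect.

Reversing every edge and exchanging the tail and head of every setpair preserves (a)–(c) and reverses the order $\preceq$. So we may assume that $\mathcal L$ has $s$ minimal members and at most $s$ maximal members.

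By (a) and (c), the members of $\mathcal L$ covered by an edge form a nonempty chain. Assign the edge to the least of them. Call a member *bare* if it receives no edge, and let $q$ be the number of bare members. A minimal member $W$ receives all of $\delta(W)$, which has at least $k$ edges. Therefore

$$|E|\ \ge\ sk+(|\mathcal L|-s-q).$$

Since $|\mathcal L|=|E|$, this gives $q\ge s(k-1)$. Every member is $\preceq$ one of the at most $s$ maximal members. Hence **there is a maximal member $Z$ such that at least $k-1$ bare members $W$ satisfy $W\preceq Z$.**

The *children* of $W\in\mathcal L$ are the maximal elements of $\{Y\in\mathcal L: Y\prec W\}$. Let $D(W)$ be the set of edges that cover a child of $W$ but do not cover $W$.

**Claim.**

1. *If $W$ is bare, then $D(W)$ is whole.*
2. *The set $\delta(Z)$ and the sets $D(W)$, for $W\in\mathcal L$ with $W\preceq Z$, are pairwise disjoint.*

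Given the claim, $\delta(Z)$ and the sets $D(W)$ for $k-1$ bare members $W\preceq Z$ are $k$ disjoint whole sets, and Theorem 1.1 follows.

*Proof (of the Claim).* (1) Let $uv\in\delta(W)$. As $W$ is bare, $uv$ covers a member $X\prec W$. Take a child $Y$ of $W$ with $X\preceq Y$. Then $u\in W_t\subseteq Y_t$ and $v\in X_h\subseteq Y_h$, so $uv$ covers $Y$. Thus every edge of $\delta(W)$ covers a child of $W$. The children are pairwise incomparable, so by (c) no edge covers two of them. It follows that the incidence vector of $D(W)$ is

$$\Big(\sum_{Y\text{ a child of }W}\chi_Y\Big)-\chi_W .$$

By (a) this vector is nonzero, so $x(D(W))>0$. By (b), $x(D(W))$ is an integer.

(2) Fix an edge $uv$. Let $\mathcal C$ consist of the members $X\preceq Z$ of $\mathcal L$ with $v\in X_h$. All their tails contain the nonempty set $Z_t$, so $\mathcal C$ is a chain by (c). Tails shrink as we go up $\mathcal C$, so $uv$ covers an initial segment of $\mathcal C$.

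If $uv\in\delta(Z)$, this segment is all of $\mathcal C$. If $uv\in D(W)$ with $W\preceq Z$, then $uv$ covers a child $Y$ of $W$, and $Y,W$ are consecutive members of $\mathcal C$. So $W$ is the first member of $\mathcal C$ that $uv$ fails to cover. Hence $uv$ lies in at most one of the listed sets. □

## 4. A Tight Example on a Grid

Let $k$ be a positive integer and let $n=2k-1$. The indices $i,j,a,b$ range over $\mathbb{Z}_n$. The digraph consists of $n^2$ vertex-disjoint edges $u_{ij}v_{ij}$, which we picture as the cells of an $n\times n$ grid. For $r=k,\dots,n$, define subsets of $\mathbb{Z}_n$ by

$$P_r=\{1,\dots,r\},\qquad Q_r=\{1,\dots,k-1\}\cup\{r,\dots,n\}.$$

As $r$ increases, $P_r$ grows and $Q_r$ shrinks. Moreover, $P_r\cap Q_r=\{1,\dots,k-1,r\}$. To each row $i$ and each column $j$ we attach the setpairs

$$
\begin{aligned}
A_{i,r}&=\big(\{u_{ab}: b\in i+Q_r\},\ \ \{v_{ib}: b\in i+P_r\}\big),\\
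B_{j,r}&=\big(\{u_{aj}: a\in j+P_r\},\ \ \{v_{ab}: a\in j+Q_r\}\big),
\end{aligned}
\qquad r=k,\dots,n.
$$

Let $f$ be $1$ on these setpairs and $0$ on all others.

**Proposition 4.1.** *The function $f$ is crossing bisupermodular, and the vector with all entries $1/k$ is an extreme point of (LP).*

*Proof.* For the first statement, it suffices to show that no two of the listed setpairs cross. The setpairs attached to one row form a chain, and those attached to different rows have disjoint heads. The setpairs attached to one column form a chain, and those attached to different columns have disjoint tails.

It remains to consider $A=A_{i,r}$ and $B=B_{j,r'}$. The head of $A$ lies in row $i$, and the head of $B$ is a union of full rows. So if the heads intersect, then $A_h\subseteq B_h$. The tail of $B$ lies in column $j$, and the tail of $A$ is a union of full columns. So if the tails intersect, then $A_t\supseteq B_t$. If both intersect, then $A\preceq B$.

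For the second statement, write $x_{i,j}$ for the value of the edge $u_{ij}v_{ij}$. The listed setpairs are all tight if and only if

$$\sum_{d=1}^{k-1}x_{i,i+d}+x_{i,i+r}=1\qquad\text{and}\qquad\sum_{d=1}^{k-1}x_{i+d,i}+x_{i+r,i}=1$$

for all $i\in\mathbb{Z}_n$ and $r=k,\dots,n$. The vector with all entries $1/k$ is feasible and solves this system. We show that there is no other solution.

Put $z_i=x_{i,i}$. Comparing the equations for $r$ with those for $r=n$ gives

$$x_{i,i+r}=x_{i+r,i}=z_i\qquad(r=k,\dots,n).$$

For $1\le d\le k-1$, replace $i$ by $i+d$ and take $r=n-d$ to get $x_{i,i+d}=z_{i+d}$. Thus every entry equals some $z_i$, and the row equation for $r=n$ becomes

$$z_i+z_{i+1}+\dots+z_{i+k-1}=1.$$

Subtracting the same equation for $i+1$ gives $z_i=z_{i+k}$. Hence $z_i=z_{i+2k}=z_{i+1}$ for all $i$, and all entries equal $1/k$. □

*Proof (of Theorem 1.2).* Take $k=\lfloor(\sqrt m+1)/2\rfloor$, so that $(2k-1)^2\le m$ and $k>(\sqrt m-1)/2$. To the example above, add $m-(2k-1)^2$ edges on new vertices. Give these edges value $0$, and give every new setpair requirement $0$. The resulting vector is still an extreme point, and its largest entry is $1/k<2/(\sqrt m-1)$. □

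## 5. Conclusion

For crossing bisupermodular requirements on digraphs with $m$ edges, Theorems 1.1 and 1.2 place the smallest possible value of $\max_e x_e$, over nonzero extreme points, between $1/\sqrt m$ and $(2+o(1))/\sqrt m$. We have not determined the exact constant.

## References

[1] A. Aazami, J. Cheriyan and B. Laekhanukit, "A bad example for the iterative rounding method for mincost $k$-connected spanning subgraphs," *Discrete Optimization*, **10**, pp. 25–41, 2013.

[2] A. Belgi and Z. Nutov, "Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs," arXiv:2612.09940, 2026.

[3] C. Chekuri and T. Rukkanchanunt, "A note on the survivable network design problem," arXiv:1608.02515, 2016.

[4] J. Cheriyan and S. Vempala, "Edge covers of setpairs and the iterative rounding method," manuscript, September 2001. Conference version in *Proc. 8th IPCO*, pp. 30–44, 2001. Theorem numbers refer to the manuscript.

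[5] J. Cheriyan, S. Vempala and A. Vetta, "Network design via iterative rounding of setpair relaxations," *Combinatorica*, **26**(3), pp. 255–275, 2006.

[6] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs," *Annals of Discrete Mathematics*, **1**, pp. 185–204, 1977.

[7] A. Frank and T. Jordán, "Minimal edge-coverings of pairs of sets," *J. Combinatorial Theory, Series B*, **65**, pp. 73–110, 1995.

[8] H. N. Gabow, "On the $L_\infty$-norm of extreme points for crossing supermodular directed network LPs," *Mathematical Programming*, **110**, pp. 111–144, 2007.

[9] K. Jain, "A factor 2 approximation algorithm for the generalized Steiner network problem," *Combinatorica*, **21**(1), pp. 39–60, 2001.

[10] V. Melkonian and É. Tardos, "Approximation algorithms for a directed network design problem," in *Proc. 7th IPCO*, 1999.

[11] V. Nagarajan, R. Ravi and M. Singh, "Simpler analysis of LP extreme points for traveling salesman and survivable network design problems," *Operations Research Letters*, **38**(3), pp. 156–160, 2010.
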